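# Order-Optimal Backstepping With Pulsed Command Filters for Strict-Feedback-Like Systems With Sublinear Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** What can time-varying command filters do that constant ones cannot? We answer this for uncertain strict-feedback-like systems whose control coefficients lie between known positive constants, and whose nonlinearities grow at most linearly in the earlier states and sublinearly in the later ones. The sublinear bounds are known, concave and nonincreasing along the chain. We determine the least worst-case input amplitude that guarantees ultimate tracking accuracy $\varepsilon$, up to a constant factor in $\varepsilon$. The lower bound holds for all causal controllers. It is attained globally by a linear state feedback with first-order command filters and bounded periodic gains. For couplings of power $p<1$ in $x_2,\dots,x_m$, $m\ge3$, we also find the optimal order among stabilizing linear time-invariant controllers. That order is strictly worse for $0<p<1/(m-1)$, and for $p\ge1/(m-1)$ these controllers cannot make the error arbitrarily small.

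## I. Introduction

Backstepping [2] builds a controller one equation at a time, at the price of repeatedly differentiating the virtual controls. Dynamic surface control [3] and command filtered backstepping [4] replace these derivatives by filters. The filters leave a residual error, which is reduced by raising the gains.

Later designs use finite-time filters [5], or time-varying gains of the kind used in prescribed-time control [6]. Ye and Song [1] put a bounded time-varying gain into the filter, the compensator and the controller, with zero-error tracking as the goal. A recent adaptive design in this direction is [7]. The model in [1] is *strict-feedback-like*: each equation may involve the later states, although the nonlinearities are assumed known and bounded.

When the dependence on later states is unbounded, raising the gains can be counterproductive. A faster loop produces larger later states, and these return to the first equation as a larger disturbance. The designs in [7], [8] exclude this effect through triangular bounds on the uncertainty. Prescribed performance and funnel controllers [9], [10] rely on a triangular structure or a relative degree. The hybrid design in [11] admits certain nontriangular terms, but concerns stabilization of a known model. To our knowledge, it has not been determined how much input a given accuracy requires in this situation, or whether time-varying gains reduce it.

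Linear robust control gives mixed indications. Periodic compensation can improve gain margins [12], whereas linear time-varying compensation does not improve the optimal rejection of bounded disturbances in discrete-time linear time-invariant (LTI) plants [13]. We show that sublinear couplings make the advantage of time variation unbounded. For the class specified in Section II, the contributions are as follows.

- A linear command filtered controller with pulsed gains brings the error into a prescribed constant or vanishing envelope from every initial state. It evaluates no nonlinearity and no derivative (Theorem 1).
- Its input amplitude is optimal among all causal controllers, up to a constant factor in the accuracy. The optimum is given by an explicit recursion (Theorem 2 and Corollary 1).
- For power-law couplings, the optimal order among stabilizing LTI controllers is determined, together with the exact power at which they fail (Theorem 3).

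Three classical ideas are used. Impulse-like inputs are basic to almost disturbance decoupling [14]. The fact that a fast transition can have a derivative that is small in $L^p$, $p<1$, underlies the degeneracy of Sobolev spaces studied by Peetre [15]. The lower bound uses a form of Landau's inequality [16]. All required estimates are proved below.

## II. Problem Formulation

For $n\ge2$, consider

$$
\dot x_i=g_i(x,u,t)\,x_{i+1}+f_i(x,u,t),\qquad i=1,\dots,n,\qquad x_{n+1}:=u. \tag{1}
$$

The state $x\in\mathbb R^n$ is measured, and $z_1=x_1-x_d$ is the tracking error. The functions $f_i,g_i$ are unknown. They are measurable in $t$ and locally Lipschitz in $(x,u)$, uniformly on bounded time intervals.

Fix known constants $0<a\le1\le b$ and $L\ge1$. A plant and a reference are *admissible* if they satisfy the following assumptions.

**Assumption 1.** The reference $x_d$ is locally absolutely continuous, with $|x_d|\le L$ and $|\dot x_d|\le L$.

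**Assumption 2.** For $i=1,\dots,n$,

$$
|f_i|\le L\Big(\max_{j\le i}|x_j|+w\Big),\qquad w:=\max_{2\le j\le n+1}\omega_j(|x_j|). \tag{2}
$$

The known functions $\omega_2\ge\omega_3\ge\dots\ge\omega_{n+1}$ are concave, nondecreasing and Lipschitz on $[0,\infty)$. They satisfy $\omega_j(0)=1$ and $\omega_j(r)/r\to0$ as $r\to\infty$.

**Assumption 3.** For $i=1,\dots,n$, $a\le g_i\le b$.

**Remark 1.** Bounded nonlinearities, as in [1], correspond to $\omega_j\equiv1$. Our main example is the *power class*

$$
\omega_j(r)=(1+r)^p\quad(j\le m),\qquad \omega_j\equiv1\quad(j>m), \tag{3}
$$

where $0\le p<1$ and $3\le m\le n+1$. For $m=n$, every state may enter every equation with power $p$. An admissible plant may be uncontrollable or nonminimum phase near the origin, since $f_1$ may equal $-x_2$ or $-x_3$ there.

A *causal controller* is any rule with the following two properties. For each admissible plant, reference and initial state, it determines a solution of (1) on the whole time interval considered, with locally bounded input. Two plants that agree before time $t$ produce the same solution before time $t$. Such a controller may be nonlinear, and it may know the entire reference and the functions $f_i,g_i$ up to the present time.

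A controller has *performance* $(\varepsilon,U)$ if, for every admissible plant, reference and initial state,

$$
|z_1(t)|\le\varepsilon\quad\text{and}\quad|u(t)|\le U\qquad\text{for almost all sufficiently large }t.
$$

Let $U^*(\varepsilon)$ be the infimum of such $U$ over all causal controllers. The objective is to find the order of $U^*(\varepsilon)$ and to attain it with command filters.

**Lemma 1.** For $\lambda\ge1$, $\omega_j(\lambda r)\le\lambda\omega_j(r)$. The map $r\mapsto r/\omega_j(r)$ is an increasing bijection of $[0,\infty)$. Its inverse $\Psi_j$ satisfies $\Psi_j(r)=r\,\omega_j(\Psi_j(r))$.

*Proof:* For $\lambda>1$, concavity gives $\omega_j(r)\ge\omega_j(\lambda r)/\lambda+1-1/\lambda$. This proves the inequality and the strict monotonicity. The map is continuous and unbounded, and the last identity restates the definition of its inverse. $\blacksquare$

The optimal amplitude will be described by the following recursion. For $\varepsilon>0$, set $A_2=W_2=1$ and, for $j=2,\dots,n$,

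$$
W_{j+1}=\max\big\{W_j,\ \omega_{j+1}\big(\Psi_{j+1}(A_j/\varepsilon)\big)\big\},\qquad A_{j+1}=\frac{A_jW_{j+1}}{\varepsilon}. \tag{4}
$$

Equivalently, with $A_1=\varepsilon$,

$$
A_{j+1}=\max\Big\{\frac{A_j^2}{A_{j-1}},\ \Psi_{j+1}\Big(\frac{A_j}{\varepsilon}\Big)\Big\}.
$$

Define $\Lambda(\varepsilon):=A_{n+1}$. By (4), $\Lambda$ is decreasing and $\Lambda(\varepsilon)\ge\varepsilon^{1-n}$.

To cover zero-error tracking, we let the accuracy depend on time. An *envelope* is a nonincreasing function $\rho:[0,T)\to(0,1]$, $T\le\infty$, with Lipschitz constant at most $1/(8n)$. If $T<\infty$, we require $\rho(t)\to0$ as $t\to T$, so that $\rho(t)\le(T-t)/(8n)$. In either case $\int_0^T dt/\rho=\infty$.

## III. Main Results

### A. Time-varying command filter and controller

With $\hat\alpha_0=x_d$, the controller is

$$
\begin{aligned}
&z_i=x_i-\hat\alpha_{i-1},\qquad \alpha_i=-k_i(t)z_i, && i=1,\dots,n,\\
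&\dot{\hat\alpha}_i=\mu_i(t)(\alpha_i-\hat\alpha_i), && i=1,\dots,n-1,\\
&u=\alpha_n .
\end{aligned} \tag{5}
$$

The gains $k_i,\mu_i\ge0$ are piecewise constant and fixed in advance. The initial filter states are arbitrary. The closed loop has at most linear growth, so its solution exists as long as the gains are locally bounded.

Put $y_1=z_1$ and $y_j=x_j$ for $2\le j\le n+1$. Since $w\ge1$, Assumptions 1–3 give

$$
\dot y_i=g_i(t)y_{i+1}+d_i(t),\qquad a\le g_i\le b,\qquad |d_i|\le\ell\Big(\max_{j\le i}|y_j|+w\Big), \tag{6}
$$

where $\ell=3L^2$. A *trajectory* is any $(y,\hat\alpha_1,\dots,\hat\alpha_{n-1})$ that satisfies (5) and (6) for some measurable $g_i,d_i$.

**Lemma 2.** A trajectory divided by a constant $\lambda\ge1$ is again a trajectory.

*Proof:* The equations are linear, and $w(y)/\lambda\le w(y/\lambda)$ by Lemma 1. $\blacksquare$

### B. Time-varying gain schedule

Fix the constants

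$$
\theta=1-\frac a{2b},\qquad \eta=\frac a{30b^2},\qquad \kappa=\eta(1-\theta^{1/n}),
$$

$$
K_1=0,\qquad K_{i+1}=\frac{K_i+2}{\eta},\qquad K=K_n+2,\qquad \sigma=\frac{\eta}{6\ell K}.
$$

A *pulse* $\Pi_i(R,\beta,W)$ of level $i$ is a finite gain schedule. Its parameters are a bound $R>0$ on the error to be reduced, a budget $\beta\in(0,\sigma]$ for $\int w\,dt$, and a bound $W\ge1$ on the contribution of $y_2,\dots,y_i$ to $w$. Put

$$
V=\max\big\{W,\ \omega_{i+1}\big(\Psi_{i+1}(R/\beta)\big)\big\},\qquad k=\frac V\beta,\qquad B=kR,\qquad h=\frac1{bk}. \tag{7}
$$

We call $B$ the *height* of the pulse. Lemma 1 gives $B\ge\Psi_{i+1}(R/\beta)$, hence $B/\omega_{i+1}(B)\ge R/\beta=B/V$. By the ordering in Assumption 2,

$$
\omega_j(B)\le V\qquad\text{for all }j>i. \tag{8}
$$

In the following definitions, every gain that is not mentioned is zero. The pulse $\Pi_n$ sets $k_n=k$ for a time $h$. For $i<n$, let $\mu=h^{-1}\ln(k/\eta)$ and

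$$
R_\nu=3B\theta^\nu,\qquad \beta_\nu=\kappa\beta\theta^{\nu/n},\qquad \Pi^{(\nu)}=\Pi_{i+1}(R_\nu,\beta_\nu,8V),\qquad \nu=0,1,\dots
$$

The pulse $\Pi_i$ then has four phases.

1. *Load.* Set $k_i=k$ and $\mu_i=\mu$ for a time $h$.
2. *Raise.* Run, in increasing order of $\nu$, all $\Pi^{(\nu)}$ with $R_\nu>\eta B$.
3. *Hold.* Set $\mu_i=\mu$ for a time $h$.
4. *Lower.* Run, in increasing order of $\nu$, all $\Pi^{(\nu)}$ with $R_\nu>\eta R$.

A pulse lasts at most $3/k$. This is clear for $i=n$. If it holds at level $i+1$, then $\Pi^{(\nu)}$ lasts at most $3\beta_\nu/(8V)$. Since $\sum_\nu\beta_\nu\le\eta\beta$,

$$
\text{Raise and Lower together last at most }\frac{3\eta}{4k}. \tag{9}
$$

Adding $2h$ proves the claim at level $i$.

**Remark 2.** Holding $x_{i+1}$ at height $B$ moves $x_i$ by $R$ in a time of order $R/B$. The integrated disturbance that this causes is of order $R\,\omega_{i+1}(B)/B$, which decreases as the pulse becomes taller. The edges of the pulse are produced in the same way at the next level. The filter stores the command while this happens, so no command is differentiated.

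Define

$$
N_i=\max\{|z_i|,\ |y_{i+1}|,\dots,|y_n|,\ |\hat\alpha_i|,\dots,|\hat\alpha_{n-1}|\}.
$$

**Proposition 1.** Let a trajectory be driven by $\Pi_i(R,\beta,W)$ from time $t_0$, where $\beta\le\sigma\min\{1,R\}$ and $N_i(t_0)\le R$. Let $t_1$ be no later than the end of the pulse. If $i\ge2$, suppose that on $[t_0,t_1]$

$$
\begin{gathered}
\max\{|y_1|,\dots,|y_{i-1}|,|\hat\alpha_{i-1}|\}\le K_iR,\\
\omega_j(|y_j|)\le W\quad(2\le j<i),\qquad \omega_i(|\hat\alpha_{i-1}|+2R)\le W .
\end{gathered} \tag{10}
$$

Then:

(a) $|z_i|\le2R$ on $[t_0,t_1]$, and $\int_{t_0}^{t_1}w\,dt\le5\beta$.

(b) On $[t_0,t_1]$, $|u|$ is at most twice the largest height of a level-$n$ pulse contained in $\Pi_i$.

(c) If $t_1$ is the end of the pulse, then $N_i(t_1)\le\theta R$.

*Proof:* We use downward induction on $i$. It suffices to assume $|z_i|\le2R$ on $[t_0,t_1]$ and to prove the conclusions with $|z_i|<2R$, because there can then be no first time at which $|z_i|=2R$.

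For $i\ge2$, $\hat\alpha_{i-1}$ is constant during the pulse. Thus $\dot z_i=g_iy_{i+1}+d_i$ for every $i$. From (7), $1/k\le\beta\le\sigma$ and $R\le\sigma B$. Hence

$$
|y_j|\le(K_i+2)R\le B\quad(j\le i),\qquad \omega_j(|y_j|)\le V\quad(2\le j\le i). \tag{11}
$$

The pulse lasts at most $3\beta$. So on any initial interval on which $\int w\le5\beta$,

$$
\int|d_i|\,dt\le\ell(3KR\beta+5\beta)\le6\ell K\sigma R=\eta R. \tag{12}
$$

*Step $n$.* Here $|u|=k|z_n|\le2B$, which is (b). By (8), (11) and Lemma 1, $w\le2V$, so $\int w\le2Vh\le2\beta$. From $\dot z_n=-g_nkz_n+d_n$ and (12),

$$
|z_n(t)|\le\big(e^{-ak(t-t_0)}+\eta\big)R<2R.
$$

At the end of the pulse the factor is $e^{-a/b}+\eta$. This is at most $\theta$, because $e^{-r}\le1-0.6r$ on $[0,1]$.

*Step $i$ ($i=n-1,\dots,1$).* All estimates below refer to the part of each phase that lies in $[t_0,t_1]$.

In Load and Hold we have $u=0$. As long as $|y_j|\le2B$ for all $j>i$, we have $w\le2V$. Within one such phase, each $y_j$ with $j>i$ therefore changes by at most

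$$
h(2bB+2\ell B+2\ell V)\le6\ell R\le\eta B. \tag{13}
$$

By continuity, these bounds hold throughout the phase if $|y_j|\le3B/2$ for all $j>i$ at its start.

Write $z^0=z_i(t_0)$ and $\alpha^0=-kz^0$, so that $|\alpha^0|\le B$.

*Load.* By (13), $|y_j|\le7\ell R\le\eta B$ for $j>i$. Hence

$$
\int_{\rm Load}|g_iy_{i+1}|\,dt\le7\ell R/k\le\eta R. \tag{14}
$$

With (12), this gives $|z_i-z^0|\le2\eta R$ and $|\alpha_i-\alpha^0|\le2\eta B$. Since $e^{-\mu h}=\eta/k$, at the end of Load

$$
|\hat\alpha_i-\alpha^0|\le2\eta B+(R+B)\eta/k\le3\eta B.
$$

The later filters have not moved. Thus $|\hat\alpha_i|\le2B$ and $N_{i+1}\le3B=R_0$.

*Raise.* We check the hypotheses for each $\Pi^{(\nu)}$ in this phase. Since $R_\nu>\eta B\ge\eta R$ and $\beta_\nu\le\eta\beta$, we have $\beta_\nu\le\sigma\min\{1,R_\nu\}$. By (11), $|y_j|\le K_{i+1}R_\nu$ for $j\le i$, and $\omega_j(|y_j|)\le8V$ for $2\le j\le i$. Finally,

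$$
|\hat\alpha_i|\le2B\le K_{i+1}R_\nu,\qquad \omega_{i+1}(|\hat\alpha_i|+2R_\nu)\le\omega_{i+1}(8B)\le8V.
$$

The induction hypothesis now applies to these pulses in turn, because $\Pi^{(\nu)}$ ends with $N_{i+1}\le\theta R_\nu=R_{\nu+1}$. Throughout the phase $|y_{i+1}|\le8B$. At its end $N_{i+1}\le\eta B$, and so $|y_{i+1}-\alpha^0|\le4\eta B$.

*Hold.* By (13), $|y_{i+1}-\alpha^0|\le5\eta B$, and $|y_j|\le2\eta B$ for $j>i+1$. Since $\alpha_i=0$, the phase ends with $|\hat\alpha_i|\le2B\eta/k=2\eta R$ and $N_{i+1}\le3B$.

*Lower.* Now $R_\nu>\eta R$ and $|\hat\alpha_i|\le2\eta R\le K_{i+1}R_\nu$. The other hypotheses follow exactly as in Raise, and again $|y_{i+1}|\le8B$. At the end $N_{i+1}\le\eta R$. Every entry of $N_i$ other than $|z_i|$ is then at most $3\eta R\le\theta R$.

Summing over the four phases gives

$$
\int w\,dt\le4Vh+10\sum_\nu\beta_\nu\le(4+10\eta)\beta\le5\beta,
$$

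so (12) holds on all of $[t_0,t_1]$. Let $H_t$ be the part of Hold before time $t$. Then

$$
z_i(t)=\Big(1-k\int_{H_t}g_i\,d\tau\Big)z^0+E(t).
$$

The remainder $E$ has four contributions. Load contributes at most $\eta R$, by (14). The deviation of $y_{i+1}$ from $\alpha^0$ in Hold contributes at most $5\eta Bbh=5\eta R$. Raise and Lower contribute at most $6b\eta R$, by (9). The term $d_i$ contributes at most $\eta R$. Hence

$$
|E|\le13b\eta R<\frac{a}{2b}R.
$$

The number $k\int_{H_t}g_i$ always lies in $[0,1]$, and it is at least $a/b$ once Hold is complete. Therefore $|z_i|<2R$ throughout, and $|z_i|\le\theta R$ at the end. This proves (a) and (c). Statement (b) is inherited from the pulses $\Pi^{(\nu)}$, since $u=0$ outside them. $\blacksquare$

The budgets $\beta_\nu$ decrease more slowly than the errors $R_\nu$. This keeps the heights of all nested pulses under control.

**Proposition 2.** There is $c_0>0$, depending only on $n,a,b,L$ and $\omega_2$, with the following property. For $0<r\le1$, every level-$n$ pulse contained in $\Pi_1(r,\sigma r,1)$ has height at most $\Lambda(c_0r)/3$.

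*Proof:* The height of $\Pi_1(r,\sigma r,1)$ is $B_1=\Psi_2(1/\sigma)$, and its value of $V$ is $\sigma B_1$. Put

$$
Q=3B_1,\qquad \delta=\min\Big\{\kappa,\ \frac1{3\cdot8^nQ^2}\Big\},\qquad c_0=\sigma\delta^n,
$$

and evaluate (4) at $\varepsilon=c_0r$. We claim that for every nested pulse $\Pi_i(R,\beta,W)$ with $i\ge2$, there is $\lambda\in(0,1]$ such that

$$
R\le Q\lambda^{n+1-i}A_i,\qquad W\le8^iQW_i,\qquad \beta\ge\lambda\,\delta^{\,i-n-1}\varepsilon. \tag{15}
$$

At level 2 the pulses have parameters $(Q\theta^\nu,\ \kappa\sigma r\theta^{\nu/n},\ 8\sigma B_1)$, so (15) holds with $\lambda=\theta^{\nu/n}$.

Suppose that (15) holds for a pulse of level $i\le n$. Then

$$
R/\beta\le Q\delta\lambda^{n-i}A_i/\varepsilon\le A_i/\varepsilon.
$$

Comparing (7) with (4) gives $V\le8^iQW_{i+1}$, and therefore

$$
3B\le3\cdot8^iQ^2\delta\,\lambda^{n-i}\frac{A_iW_{i+1}}\varepsilon\le\lambda^{n-i}A_{i+1}. \tag{16}
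$$

If $i<n$, it follows that $\Pi^{(\nu)}$ satisfies (15) at level $i+1$, with $\lambda\theta^{\nu/n}$ in place of $\lambda$. If $i=n$, (16) is the assertion. $\blacksquare$

Given an envelope $\rho$, we define the complete schedule as follows. Set $t_0=0$. At time $t_\nu$, run

$$
\Pi_1(r_\nu,\sigma r_\nu,1),\qquad r_\nu=\rho(t_\nu)/4, \tag{17}
$$

and let $t_{\nu+1}$ be the time at which this pulse ends.

**Theorem 1.** Let Assumptions 1–3 hold, let $\rho$ be an envelope, and put $c=c_0/4$. Under the controller (5) with the schedule (17), every solution exists on $[0,T)$ and satisfies

$$
|z_1(t)|\le\Gamma(t)\rho(t),\qquad |u(t)|\le\Gamma(t)\Lambda(c\rho(t)), \tag{18}
$$

where

$$
\Gamma(t)=\max\Big\{1,\ \frac{6N_1(0)}{\rho(0)}\exp\Big(-\frac a{4b}\int_0^t\frac{d\tau}{\rho(\tau)}\Big)\Big\}.
$$

In particular, $\Gamma=1$ from some time before $T$ onward. If $\rho$ is constant, the gains are bounded and periodic, and all closed-loop signals are bounded.

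*Proof:* The $\nu$th pulse lasts between $2r_\nu/(bB_1)$ and $3\sigma r_\nu$. Hence $t_\nu<T$ and $t_\nu\to T$, and the gains are locally bounded on $[0,T)$. On $[t_\nu,t_{\nu+1}]$ we have

$$
\rho(t)\ge(1-\sigma)\rho(t_\nu)\ge\sqrt\theta\,\rho(t_\nu)\ge\rho(t_\nu)/2. \tag{19}
$$

Let $\Gamma_\nu=\max\{1,N_1(t_\nu)/r_\nu\}$. By Lemma 2, Propositions 1 and 2 apply to the trajectory divided by $\Gamma_\nu$. During this pulse they give

$$
|z_1|\le2\Gamma_\nu r_\nu\le\Gamma_\nu\rho(t),\qquad |u|\le\Gamma_\nu\Lambda(c_0r_\nu)\le\Gamma_\nu\Lambda(c\rho(t)).
$$

They also give $N_1(t_{\nu+1})\le\theta\Gamma_\nu r_\nu$. By (19), $\Gamma_{\nu+1}\le\max\{1,\sqrt\theta\,\Gamma_\nu\}$, so

$$
\Gamma_\nu\le\max\{1,\ 4\theta^{\nu/2}N_1(0)/\rho(0)\}.
$$

Each pulse contributes at most $3\sigma/2<1$ to $\int d\tau/\rho$. Hence $\nu\ge\int_0^td\tau/\rho-1$ for $t\le t_{\nu+1}$. Since $\sqrt\theta\le e^{-a/(4b)}$ and $4e^{1/4}<6$, this proves (18).

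If $\rho$ is constant, the same pulse is repeated. The state is bounded at the times $t_\nu$, and Gronwall's inequality bounds it between them. $\blacksquare$

### C. Lower bound for all causal controllers

**Theorem 2.** Put $C_n=2n\,4^n$. Fix an envelope $\rho$, a causal controller and an initial state, and let $x_d\equiv0$. There is an admissible plant for which the inequalities

$$
|z_1(t)|\le\rho(t),\qquad |u(t)|\le\Lambda(C_n\rho(t))
$$

do not both hold almost everywhere on any interval $[t',T)$.

*Proof:* *Step 1: the plant.* Take $g_i\equiv1$, $f_2=\dots=f_n=0$, and $f_1=(-1)^\nu w$ on $[t_\nu,t_{\nu+1})$. The switching times are defined successively from $t_0=0$. Given $t_\nu$, continue with the sign $(-1)^\nu$ and choose $t_{\nu+1}$ so that, along the resulting solution,

$$
\int_{t_\nu}^{t_{\nu+1}}w\,dt=4\rho(t_\nu). \tag{20}
$$

Since $w\ge1$, we have $t_{\nu+1}-t_\nu\le4\rho(t_\nu)<T-t_\nu$. By causality, later switches do not alter the earlier motion.

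Setting $f_1=0$ after $\lim t_\nu$ gives an admissible plant. If $\lim t_\nu<T$, then (20) makes $\int w$ infinite on a compact subinterval of $[0,T)$, which contradicts local boundedness. Thus $t_\nu\to T$.

*Step 2: forced oscillation.* Suppose that $|x_1|\le\rho$ on $J=[t_\nu,t_{\nu+n}]$, and put $\beta=4n\rho(t_\nu)$. Then $|J|\le\int_Jw\le\beta$, and $\rho\ge\rho(t_\nu)/2$ on $J$. For $\nu\le l<\nu+n$, the first equation of (1) gives

$$
(-1)^l\int_{t_l}^{t_{l+1}}x_2\,dt\le2\rho(t_l)-4\rho(t_l)=-2\rho(t_l).
$$

So $(-1)^lx_2\le-1/2$ somewhere in each of these $n$ intervals, and $x_2$ has at least $n-1$ distinct zeros in $J$. By Rolle's theorem, each of $x_2,\dots,x_n$ has a zero in $J$.

Let $M_j$ be the essential supremum of $|x_j|$ on $J$. Then $M_2\ge1/2$. Integrating from a zero of $x_j$ and using Lemma 1, we obtain

$$
M_j\le\int_J|x_{j+1}|\,dt\le\frac{M_{j+1}}{\omega_{j+1}(M_{j+1})}\,\beta,\qquad 2\le j\le n. \tag{21}
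$$

In particular, every $M_j$ is positive.

Now let $3\le j\le n$. Between a maximum point of $|x_j|$ and a nearest zero, $x_j$ keeps its sign and has slope at most $M_{j+1}$ in modulus. Its integral over this interval is therefore at least $M_j^2/(2M_{j+1})$ in modulus. That integral is an increment of $x_{j-1}$, so

$$
M_j^2\le4M_{j-1}M_{j+1},\qquad 3\le j\le n. \tag{22}
$$

*Step 3: comparison with the recursion.* Evaluate (4) at $\varepsilon=4^{n-1}\beta$. We prove by induction on $j=2,\dots,n$ that

$$
\frac{M_{j+1}}{M_j}\ge4^{2-j}\,\frac{W_{j+1}}\beta,\qquad M_{j+1}\ge2A_{j+1}. \tag{23}
$$

At each step $M_j\ge A_j/2$ is already known, so $M_j/\beta\ge A_j/\varepsilon$. By (21), $M_{j+1}\ge\Psi_{j+1}(A_j/\varepsilon)$. Using (21) once more gives

$$
M_{j+1}/M_j\ge\omega_{j+1}\big(\Psi_{j+1}(A_j/\varepsilon)\big)/\beta.
$$

For $j=2$ the right side is $W_3/\beta$. For $j\ge3$, (22) and the induction hypothesis also give $M_{j+1}/M_j\ge4^{2-j}W_j/\beta$. This proves the first inequality in (23). Multiplying it by $M_j\ge A_j/2$ proves the second.

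Thus $M_{n+1}\ge2\Lambda(\varepsilon)$, while $\varepsilon\le C_n\rho(t)$ on $J$. So $|u|>\Lambda(C_n\rho)$ on a subset of $J$ of positive measure. Since $\nu$ is arbitrary, the theorem follows. $\blacksquare$

**Corollary 1.** For the class defined by Assumptions 1–3 and for $0<\varepsilon\le1$,

$$
\Lambda(C_n\varepsilon)\le U^*(\varepsilon)\le\Lambda(c\varepsilon). \tag{24}
$$

The upper bound is achieved by (5) with bounded periodic gains. For the power class (3), with $q=1/(1-p)$,

$$
U^*(\varepsilon)\asymp\varepsilon^{-\gamma},\qquad \gamma=\sum_{j=1}^{n-1}q^{\min\{j,\,m-2\}}. \tag{25}
$$

Here $\asymp$ means that the ratio of the two sides stays between positive constants as $\varepsilon\to0$.

*Proof:* Theorems 1 and 2 with $\rho\equiv\varepsilon$ give (24). In the power class, $r^q\le\Psi_j(r)\le2^{pq}r^q$ for $r\ge1$ and $j\le m$. For $\varepsilon\le1$ the sequence $A_j$ is nondecreasing, so (4) gives $A_{j+1}=\Psi_{j+1}(A_j/\varepsilon)$ for $2\le j<m$. By induction, $A_{j+1}/A_j\asymp\varepsilon^{-q^{j-1}}$ for these $j$. For $j\ge m$ we have $W_{j+1}=W_m$, so the ratio keeps its last value. Multiplying the ratios gives (25). $\blacksquare$

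**Remark 3.** With a vanishing envelope, Theorem 1 gives zero-error tracking from every initial state, either asymptotically or at a prescribed time $T$. The input bound then grows, and Theorem 2 shows that this growth is unavoidable, up to the constant inside $\Lambda$.

Theorem 1 of [1] states zero-error tracking with bounded signals when only $x_d$ and $\dot x_d$ are assumed bounded and continuous. That statement needs a further hypothesis, even for $\ddot x_1=u$. Let $x_d$ be a triangle wave with slopes $\pm1$ whose corners are rounded over intervals of length tending to zero. For a small fixed step $h$, its second differences at the corners tend to $2h$ in modulus. Those of $x_1$ are at most $h^2\sup|u|$. Hence $z_1\to0$ is impossible with bounded $u$.

### D. Comparison with time-invariant feedback

By a *stabilizing LTI controller* we mean a proper, finite-dimensional LTI controller of any order, with inputs $x$ and $x_d$, that makes the closed loop exponentially stable when $g_i\equiv1$ and $f_i\equiv0$. Define $U_{\rm LTI}(\varepsilon)$ in the same way as $U^*(\varepsilon)$, using only these controllers.

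**Theorem 3.** Consider the power class (3), and put $q=1/(1-p)$ and $\chi=(m-2)pq$.

(a) If $p\ge1/(m-1)$, no stabilizing LTI controller guarantees an ultimate accuracy $\varepsilon<2^{-q}$, whatever its input amplitude.

(b) If $p<1/(m-1)$, then

$$
U_{\rm LTI}(\varepsilon)\asymp\varepsilon^{-\gamma_{\rm LTI}},\qquad \gamma_{\rm LTI}=\frac{n-1+\chi}{1-\chi}. \tag{26}
$$

This order is attained by (5) with constant gains. Moreover, $\gamma_{\rm LTI}>\gamma$ whenever $p>0$.

*Proof:* Note that $\chi\ge1$ exactly when $p\ge1/(m-1)$.

*Step 1: lower bounds.* Let a stabilizing LTI controller have performance $(\varepsilon,U)$, where $U=\infty$ is allowed. Take $x_d=0$, $g_i\equiv1$, $f_1=d(t)$, and $f_i=0$ for $i\ge2$. The transfer functions $P_j$ from $d$ to $x_j$, $j\le n+1$, are stable and strictly proper. They satisfy

$$
P_2(s)=sP_1(s)-1,\qquad P_{j+1}(s)=sP_j(s)\quad(j\ge2).
$$

Thus $sP_1(s)$ vanishes at $s=0$ and tends to $1$ as $s\to\infty$. Fix a real $s>0$ at which it equals $1/2$. Then

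$$
P_1(s)=\frac1{2s},\qquad P_j(s)=-\frac{s^{j-2}}2\quad(j\ge2).
$$

Put $D=\max\{1,(s^{m-2}/2)^{pq}\}$. Let $d$ have period $\Delta$, with $d(t)=De^{s(t-\Delta)}$ on $(0,\Delta]$. On each period, $x_j$ is the sum of $P_j(s)d(t)$ and a free response of the closed loop. The initial value of this free response is bounded independently of $\Delta$ and of the period, because the loop is stable and $|d|\le D$.

We have $d\ge1$ only during the last $s^{-1}\ln D$ time units of a period. So, given $\zeta\in(0,1)$, we can choose $\Delta$ so large that

$$
|x_j-P_j(s)d|\le\zeta\quad(j\le n+1)\qquad\text{whenever }d\ge1.
$$

If $d\le1$, then $d\le w$. If $1<d\le D$, then

$$
w\ge(1+|x_m|)^p\ge(s^{m-2}d/2)^p\ge d.
$$

This motion is therefore also the solution for the admissible plant with $f_1=\min\{d(t),w\}$. Evaluating it at the ends of the periods and letting $\zeta\to0$, we obtain

$$
\varepsilon\ge\frac D{2s}\ge\max\Big\{\frac1{2s},\ 2^{-q}s^{\chi-1}\Big\},\qquad U\ge\frac{Ds^{n-1}}2\ge2^{-q}s^{n-1+\chi}. \tag{27}
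$$

If $\chi\ge1$, the first bound is at least $2^{-q}$, both for $s\le1$ and for $s\ge1$. This proves (a). If $\chi<1$, it gives $s\ge(2^q\varepsilon)^{-1/(1-\chi)}$, and the second bound yields the lower estimate in (26).

*Step 2: constant gains.* This is the high-gain argument familiar from dynamic surface control [3]. Put $\bar\mu_0=0$ and

$$
\bar k_i=\frac{1+2b+\bar\mu_{i-1}}a,\qquad \bar\mu_i=1+\bar k_i(2b+b\bar k_i+\bar\mu_{i-1}).
$$

Use $k_i=s\bar k_i$ and $\mu_i=s\bar\mu_i$ in (5), with $s\ge1$. Define $v_{2i-1}=z_i/s^{i-1}$ for $i\le n$ and $v_{2i}=(\hat\alpha_i-\alpha_i)/s^i$ for $i<n$, and set $v_0=v_{2n}=v_{2n+1}=0$. Then

$$
\begin{aligned}
y_{i+1}&=s^i(v_{2i+1}+v_{2i}-\bar k_iv_{2i-1}),\\
\dot v_{2i-1}&=s\big[g_i(v_{2i+1}+v_{2i}-\bar k_iv_{2i-1})+\bar\mu_{i-1}v_{2i-2}\big]+d_i/s^{i-1},\\
\dot v_{2i}&=-s\bar\mu_iv_{2i}+\bar k_i\dot v_{2i-1}.
\end{aligned}
$$

By the choice of gains, every row of the system for $v$ has a negative diagonal entry that dominates the other entries by at least $s$. In particular, the controller is stabilizing.

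Let $Y=\max_l|v_l|$, and let $C$ denote constants independent of $s$. Since $|y_j|\le Cs^{j-1}Y$, (6) gives, almost everywhere,

$$
\dot Y\le-sY+CY+C(1+s^{m-1}Y)^p.
$$

If $Y\ge C's^{\chi-1}$ with $C'\ge1$, then $s^{m-1}Y\ge1$ and $(s^{m-1}Y)^p\le(C')^{p-1}sY$. For sufficiently large $C'$ and $s$, it follows that $\dot Y\le-sY/4$ in this region. Hence eventually

$$
|z_1|\le C's^{\chi-1},\qquad |u|\le CC's^{n-1+\chi}.
$$

For $\chi<1$, choosing $C's^{\chi-1}=\varepsilon$ gives the upper estimate in (26).

*Step 3: the exponents.* For $0<\chi<1$,

$$
q^{m-2}=(1+pq)^{m-2}\le e^\chi\le\frac1{1-\chi}.
$$

Therefore $\gamma\le(n-1)/(1-\chi)<\gamma_{\rm LTI}$. $\blacksquare$

**Remark 4.** For $p=0$ both exponents equal $n-1$. Thus time variation does not improve the order of the input when the couplings are bounded. For $p>0$ it does, but within linear control the gains must keep varying. The lower bounds in Theorem 3 hold from any initial state, so they also apply to a controller that becomes a stabilizing LTI controller after a finite time.

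## IV. Examples

The values below follow from the theorems. No numerical simulation is reported.

*A third-order system.* Take $n=m=3$. For suitable $L$, this class contains the electromechanical model simulated in [1], together with unknown perturbations of size $(1+|x_3|)^p$ in all three equations. Formulas (25) and (26) become

$$
\gamma=\frac2{1-p},\qquad \gamma_{\rm LTI}=\frac{2-p}{1-2p}\quad(p<1/2).
$$

The worst-case input amplitudes needed for accuracy $\varepsilon$ have the following orders.

| $p$ | Periodic filters (optimal among causal controllers) | Best stabilizing LTI controller |
|---|---|---|
| $0$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| $1/3$ | $\varepsilon^{-3}$ | $\varepsilon^{-5}$ |
| $2/5$ | $\varepsilon^{-10/3}$ | $\varepsilon^{-8}$ |
| $1/2$ | $\varepsilon^{-4}$ | impossible for $\varepsilon<1/4$ |
| $3/4$ | $\varepsilon^{-8}$ | impossible for $\varepsilon<1/16$ |

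*Nearly linear couplings.* For all $j$, let

$$
\omega_j(r)=\int_0^1(1+r)^p\,dp=\frac r{\ln(1+r)}.
$$

The integral form shows that these functions meet the conditions of Assumption 2. Here $\Psi_j(r)=e^r-1$, so $A_{j+1}=e^{A_j/\varepsilon}-1$ for $\varepsilon\le1$. The optimal input amplitude is a tower of $n-1$ exponentials. Equivalently, for a large input bound $U$, the best accuracy that a causal controller can guarantee has order $1/\ln^{(n-1)}U$, where $\ln^{(n-1)}$ is the $(n-1)$-fold logarithm. The periodic controller (5) attains this order.

## V. Conclusions

For strict-feedback-like systems under Assumptions 1–3, the recursion (4) gives the optimal worst-case relation between input amplitude and tracking accuracy, up to a constant factor in the accuracy. First-order command filters with pulsed gains attain it. For power-law couplings with $p>0$, stabilizing LTI controllers either need a strictly larger order of input or cannot reach arbitrary accuracy.

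The constants in the construction are conservative, and the design assumes exact state measurements and known uncertainty bounds. It remains open to find the optimal law for unordered bounds $\omega_j$, for superlinear growth in the earlier states, and under measurement noise or input rate limits.
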